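# On the Variance of Unbiased Zeroth-Order Gradient Estimators: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized telescoping turns biased finite differences into unbiased gradient estimators. The main theorem of Ma and Huang (2025) describes the variance of four such estimators. We give a short analysis of all four, based on one Lipschitz estimate and one conditioning step. It proves the one-point and four-point statements under weaker hypotheses, the latter with smaller constants. The two-point and three-point inequalities are false as stated: we give counterexamples, and the same argument yields correct versions. We also construct an unbiased three-point estimator that does satisfy the claimed three-point bound, and show that a single difference of function values cannot give an unbiased estimator.

## 1 Introduction

Zeroth-order optimization seeks to minimize $f:\mathbb R^d\to\mathbb R$ from function values alone. Its standard tool is a difference quotient along a random direction $v$ (Ghadimi and Lan, 2013; Nesterov and Spokoiny, 2017), which is generally biased for the gradient $g:=\nabla f(x)$. Chen (2020) removed the bias with four evaluations by sampling one term of a telescoping series. Ma and Huang (2025) allowed general stepsizes $\{\mu_n\}$ and sampling probabilities $\{p_n\}$, and proposed estimators $\mathsf P_k$ using at most $k=1,2,3,4$ evaluations (see Section 2.2).

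Their main result, Theorem 3.1 of that paper, assumes that $f\in C^2$ has $L$-Lipschitz gradient, that $\sum_n\mu_n<\infty$, and that $v$ is uniform on the sphere of radius $\sqrt d$. Write

$$\mu:=\mu_1,\qquad \varrho:=\sum_{n\ge1}\frac{(\mu_{n+1}-\mu_n)^2}{p_n},\qquad \varphi:=\sum_{n\ge1}\frac{\mu_n^2}{p_n}.$$

The theorem asserts that $\mathsf P_1$ has infinite variance when $\nabla^2f(x)\succ0$ and $f(x)\ne0$, and that

$$\operatorname{Var}[\mathsf P_2v]\le \operatorname{Var}[\mathsf P_4v]+L^2d^3\left(\tfrac13\mu^2+\tfrac1{12}\varrho+\tfrac13\varphi\right),\tag{I2}$$

$$\operatorname{Var}[\mathsf P_3v]\le \operatorname{Var}[\mathsf P_4v]+\tfrac18L^2d^3(\mu^2+\varrho),\tag{I3}$$

$$\operatorname{Var}[\mathsf P_4v]\le (d-1)\|g\|^2+L^2d^3\left(\tfrac34\mu^2+\tfrac12\varrho\right).\tag{I4}$$

The original argument, the only one we know of, devotes a separate lemma to each estimator and works through Taylor remainders and their cross terms.

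> **Q1:** *Is there a short proof of this theorem?*

**Contribution 1.** We analyze all four estimators in about a page (Section 2 and Theorem 3.1). The difference quotient is Lipschitz in the stepsize. Once we condition on $v$, the leading term of $\mathsf P_4$ is a constant and drops out of the variance, so no cross terms arise. No second derivatives are needed.

**Contribution 2.** The theorem cannot be proved in full, because two of its four assertions are false. We establish the following.

| Assertion | Outcome |
|---|---|
| $\mathsf P_1$ has infinite variance | Proved, with no Hessian condition. |
| (I4) | Proved, with $\frac34\mu^2+\frac12\varrho$ reduced to $\frac14\varrho$. |
| (I2) | Proved if $g=0$. If $g\neq0$, the left side is infinite. |
| (I3) | Proved if $g=0$ or $d\ge5$. False for $d=1$. As defined, $\mathsf P_3$ is biased, and its unbiased rescaling violates (I3) in every dimension. |

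The purpose of (I2) and (I3) was to save function evaluations, which leaves a second question.

> **Q2:** *Can an unbiased estimator with fewer than four evaluations meet these bounds?*

**Contribution 3.** Three evaluations suffice: a reweighted telescoping series gives an unbiased estimator satisfying (I3) in every dimension (Theorem 3.4). A single difference of two values does not suffice (Proposition 3.5).

**Earlier Work.** Debiasing by randomized telescoping was developed by McLeish (2011) and Rhee and Glynn (2015). The moment computation in Proposition 2.1 is that of the Rhee–Glynn single-term estimator; see also Vihola (2018, Theorem 3). The increment bound (2) appears in the appendix of Ma and Huang, where it is obtained for $C^2$ functions by the mean value theorem. We derive it from the classical integral formula for a difference quotient. Our part is the conditioning argument that makes this bound sufficient, the corrections, and the answer to Q2.

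## 2 The Derivation of the Estimators

Fix $x\in\mathbb R^d$. Unless stated otherwise, we assume only the following.

- The function $f$ is differentiable with $L$-Lipschitz gradient, where $L>0$.
- The stepsizes satisfy $\mu_n>0$, $\mu_n\to0$ and $\sum_n|\mu_{n+1}-\mu_n|<\infty$. This covers every summable positive sequence.
- The direction satisfies $\|v\|^2=d$ and $\mathbb E[vv^\top]=I$. In particular, $\mathbb E(g^\top v)^2=\|g\|^2$.
- The index $N$ is independent of $v$, with $\mathbb P(N=n)=p_n>0$ for $n\geq 1$.

For a random vector $X$, we write $\operatorname{Var}[X]=\mathbb E\|X-\mathbb EX\|^2$, taken to be $+\infty$ when $\mathbb E\|X\|^2=\infty$.

### 2.1 Difference Quotients and Expectation Representation

Put $K:=Ld/2$ and

$$D(t):=\int_0^1\nabla f(x+stv)^\top v\,ds.\tag{1}$$

Then $D(0)=g^\top v$, and $D(t)=\big(f(x+tv)-f(x)\big)/t$ for $t>0$. Subtracting under the integral gives

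$$|D(t)-D(t')|\le\int_0^1Ls\,|t-t'|\,\|v\|^2\,ds=K|t-t'|.\tag{2}$$

Define $D_n:=D(\mu_n)$ and $Z:=(D_{N+1}-D_N)/p_N$.

**Proposition 2.1.** *The variable $Z$ is integrable, and*

$$\mathbb E[Z\mid v]=g^\top v-D_1,\qquad \mathbb E[Z^2\mid v]\le K^2\varrho.$$

*Proof.* By (2), $\mathbb E[|Z|\mid v]=\sum_n|D_{n+1}-D_n|\le K\sum_n|\mu_{n+1}-\mu_n|<\infty$. Hence $\mathbb E[Z\mid v]=\sum_n(D_{n+1}-D_n)$, which telescopes to $D(0)-D_1$. By (2) again, $\mathbb E[Z^2\mid v]=\sum_n(D_{n+1}-D_n)^2/p_n\le K^2\varrho$. ∎

### 2.2 Specific Constructions

The four-point estimator is $\mathsf P_4:=D_1+Z$. Each of the other estimators of Ma and Huang splits $\mathsf P_4$ into summands and returns one of them, chosen uniformly and independently of $(N,v)$.

**$\mathsf P_3$-Estimator.** The two summands are $D_1$ and $Z$.

**$\mathsf P_2$-Estimator.** The three summands are $D_1$, $D_{N+1}/p_N$ and $-D_N/p_N$.

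**$\mathsf P_1$-Estimator.** The four summands are

$$\frac{f(x+\mu_1v)}{\mu_1},\quad \frac{f(x+\mu_{N+1}v)}{p_N\mu_{N+1}},\quad -\frac{f(x+\mu_Nv)}{p_N\mu_N},\quad -f(x)\Big(\frac1{\mu_1}+\frac1{p_N\mu_{N+1}}-\frac1{p_N\mu_N}\Big).$$

**On the Role of Normalization.** Proposition 2.1 gives $\mathbb E[\mathsf P_4\mid v]=g^\top v$, so $\mathbb E[\mathsf P_4v]=g$. However, $\mathbb E[\mathsf P_k\mid N,v]=\mathsf P_4/(5-k)$. In particular, $\mathbb E[\mathsf P_3v]=g/2$.

Ma and Huang's family of unbiased estimators requires the conditional mean to be $\mathsf P_4$. Its members are therefore the rescalings $\bar{\mathsf P}_k:=(5-k)\mathsf P_k$. We keep the original definitions of $\mathsf P_k$. The variances for $\bar{\mathsf P}_k$ follow on multiplying by $(5-k)^2$.

## 3 Variance Analysis of the Estimators

We first prove the variance theorem and compare it with the original statement. We then turn to optimal sampling and to SGD. The proof of Theorem 3.1 is complete as given here, and the supplementary results are proved in the appendix.

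### 3.1 Theoretical Analysis

**Theorem 3.1.** *Under the assumptions of Section 2, the following hold.*

*(a) If $f(x)\ne0$ or $g\ne0$, then $\operatorname{Var}[\mathsf P_1v]=\infty$. If $g\neq0$, then $\operatorname{Var}[\mathsf P_2v]=\infty$. In these cases the estimators are not even integrable.*

*(b) The four-point estimator satisfies*
$$(d-1)\|g\|^2\le\operatorname{Var}[\mathsf P_4v]\le(d-1)\|g\|^2+\tfrac14L^2d^3\varrho.$$

*(c) The three-point estimator satisfies*
$$\operatorname{Var}[\mathsf P_3v]\le\tfrac d2\big(\|g\|+\tfrac12Ld\mu\big)^2-\tfrac14\|g\|^2+\tfrac18L^2d^3\varrho.$$

*(d) If $g=0$, then*
$$\operatorname{Var}[\mathsf P_2v]\le\operatorname{Var}[\mathsf P_4v]+\tfrac13L^2d^3(\mu^2+\varphi).$$

*Proof.* Note that $dK^2=L^2d^3/4$, and that $\|\mathsf Pv\|^2=d\,\mathsf P^2$ for any scalar $\mathsf P$.

(a) Keeping just one summand of each estimator gives

$$\mathbb E[|\mathsf P_1|\mid v]\ge\frac14\sum_n\Big|\frac{f(x)}{\mu_n}+D_n\Big|,\qquad \mathbb E[|\mathsf P_2|\mid v]\ge\frac13\sum_n|D_n|.$$

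We have $\mu_n\to0$ and $D_n\to g^\top v$, and this limit is nonzero with positive probability if $g\ne0$. So in each stated case, with positive probability, the terms of the series do not tend to zero.

(b) Any integrable $\mathsf P$ with $\mathbb E[\mathsf P\mid v]=g^\top v$ satisfies

$$\operatorname{Var}[\mathsf Pv]=d\,\mathbb E\mathsf P^2-\|g\|^2=(d-1)\|g\|^2+d\,\mathbb E\operatorname{Var}(\mathsf P\mid v).\tag{3}$$

Given $v$, the term $D_1$ is constant. Hence $0\le\operatorname{Var}(\mathsf P_4\mid v)=\operatorname{Var}(Z\mid v)\le K^2\varrho$.

(c) Since $\mathbb E[\mathsf P_3v]=g/2$,

$$\operatorname{Var}[\mathsf P_3v]=\tfrac d2\big(\mathbb ED_1^2+\mathbb EZ^2\big)-\tfrac14\|g\|^2.\tag{4}$$

Here $\mathbb EZ^2\le K^2\varrho$. By (2) and the triangle inequality in $L^2$, $\mathbb ED_1^2\le(\|g\|+K\mu)^2$.

(d) Now (2) gives $|D_n|\le K\mu_n$. Apply $(a+b+c)^2\le3(a^2+b^2+c^2)$ to the summand $D_{N+1}/p_N=\mathsf P_4-D_1+D_N/p_N$. This yields

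$$\mathbb E\mathsf P_2^2\le\mathbb E\mathsf P_4^2+\tfrac43\,\mathbb E\big[D_1^2+(D_N/p_N)^2\big]\le\mathbb E\mathsf P_4^2+\tfrac43K^2(\mu^2+\varphi).$$

Multiply by $d$, and use $\operatorname{Var}[\mathsf P_2v]\le d\,\mathbb E\mathsf P_2^2$ and $d\,\mathbb E\mathsf P_4^2=\operatorname{Var}[\mathsf P_4v]$. ∎

**Comparison with the Original Statement.** Part (a) contains the assertion about $\mathsf P_1$, and part (b) strengthens (I4). At $g=0$, parts (c) and (d) imply (I3) and (I2). Those two inequalities fail in general, even for the geometric choice of parameters used by Ma and Huang.

**Example 3.2 (Counterexamples).** Take any $f$ and $x$ with $g\ne0$, and let $p_n=2^{-n}$ and $\mu_n=2^{1-n}\mu$. Then $\varrho=\mu^2$ and $\varphi=4\mu^2$.

The right side of (I2) is finite by (b), while the left side is infinite by (a). So (I2) fails for both $\mathsf P_2$ and $\bar{\mathsf P}_2$.

Now let $\mu\to0$. By (2), $D_1\to g^\top v$ and $Z\to0$ uniformly. The right side of (I3) tends to $(d-1)\|g\|^2$ by (b), whereas (4) gives

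$$\operatorname{Var}[\mathsf P_3v]\to\tfrac{2d-1}{4}\|g\|^2,\qquad \operatorname{Var}[\bar{\mathsf P}_3v]\to(2d-1)\|g\|^2.$$

For small $\mu$, therefore, (I3) fails for $\mathsf P_3$ when $d=1$. It fails for the unbiased estimator $\bar{\mathsf P}_3$ in every dimension.

Besides the normalization, the faulty step is in Appendices C.3 and C.4 of the original paper. There the quotient $D_n$ is bounded as though it were the remainder $D_n-g^\top v$. For the biased $\mathsf P_3$, shrinking the estimator by one half does restore (I3) when $d\ge5$, as we show in Appendix A.4.

### 3.2 On the Optimal Sampling and the Number of Evaluations

The optimal probabilities were identified by Ma and Huang (2025, Theorem 3.2). We record their result because we use it below.

**Proposition 3.3.** *We have $\varrho\ge\mu^2$, with equality exactly when $p_n=(\mu_n-\mu_{n+1})/\mu$ for all $n$, that is, when*

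$$\mu_n=\mu\,\mathbb P(N\ge n).\tag{5}$$

*If $S:=\sum_n\mu_n<\infty$, then $\varphi\ge S^2$, with equality exactly when $p_n=\mu_n/S$ for all $n$.*

The stepsizes (5) decrease to zero, so they satisfy our assumptions for every $\{p_n\}$. This includes Zipf distributions with exponent in $(1,2]$, for which $\sum_n\mu_n=\infty$.

With these stepsizes, the fourth evaluation can be dropped. Define

$$\mathsf Q_3:=D_{N+1}+\Big(1-\frac{\mu_N}{\mu}\Big)\frac{D_{N+1}-D_N}{p_N}.$$

This evaluates $f$ only at $x$, $x+\mu_Nv$ and $x+\mu_{N+1}v$. It lies outside Ma and Huang's family, being the single-term estimator for the reweighted sequence $(1-\mu_n/\mu)D_n$.

**Theorem 3.4.** *Under (5), $\mathbb E[\mathsf Q_3v]=g$ and*

$$\operatorname{Var}[\mathsf Q_3v]\le(d-1)\|g\|^2+\tfrac14L^2d^3\mu^2.$$

*Consequently, (I3) holds in every dimension with $\mathsf Q_3$ in place of $\mathsf P_3$. Its right side may be computed from any admissible sequences with first stepsize $\mu$.*

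No other choice of weights or sampling points can rescue $\mathsf P_2$.

**Proposition 3.5.** *Let $W,y,z$ be random vectors in $\mathbb R^d$ whose joint law does not depend on $f$. Then $\big(f(y)-f(z)\big)W$ cannot be integrable with mean $\nabla f(x)$ for every smooth $f$ with $L$-Lipschitz gradient.*

### 3.3 Convergence of SGD

The $O(d/\epsilon^4)$ complexity stated by Ma and Huang holds with either $\mathsf P_4$ or $\mathsf Q_3$. Let $f=\mathbb E_\xi f(\cdot;\xi)$ and $\nabla f=\mathbb E_\xi\nabla f(\cdot;\xi)$, where each $f(\cdot;\xi)$ has $L$-Lipschitz gradient. Suppose that $\underline f:=\mathbb E_\xi\inf_yf(y;\xi)$ is finite.

**Corollary 3.6.** *Assume (5). Let $G_t$ be $\mathsf P_4v$ or $\mathsf Q_3v$, computed from $f(\cdot;\xi_t)$ at $x_t$ with fresh independent samples. With $x_{t+1}=x_t-\eta G_t$ and $\eta=1/(L\sqrt{dT})$,*

$$\min_{0\le t<T}\mathbb E\|\nabla f(x_t)\|^2\le eL\sqrt{d/T}\,\Big(f(x_0)-\underline f+\tfrac18Ld^2\mu^2\Big).$$

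*Thus, for $\mu\le1/d$, $O(d/\epsilon^4)$ evaluations suffice to make the left side at most $\epsilon^2$.*

## 4 Conclusion

The variance of the telescoping estimators follows from the Lipschitz estimate (2) and the conditioning identity (3). These give stronger forms of the one-point and four-point results of Ma and Huang, and they show why the other two inequalities fail. The estimator $\mathsf Q_3$ attains the intended three-point guarantee.

## References

- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- G. Chen. Unbiased gradient simulation for zeroth-order optimization. *Winter Simulation Conference*, 2020.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
- A. Khaled and P. Richtárik. Better theory for SGD in the nonconvex world. *Transactions on Machine Learning Research*, 2023.
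- S. Ma and H. Huang. On the optimal construction of unbiased gradient estimators for zeroth-order optimization. *NeurIPS*, 2025. arXiv:2510.19953.
- D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 2011.
- Yu. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 2017.
- C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5):1026–1043, 2015.
- M. Vihola. Unbiased estimators and multilevel Monte Carlo. *Operations Research*, 2018. arXiv:1512.01022.

# Appendix

## A Supplementary Variance Analysis

### A.1 On the Optimal Sampling Distribution

*Proof of Proposition 3.3.* The variable $(\mu_N-\mu_{N+1})/p_N$ has mean $\mu$ and second moment $\varrho$. The variable $\mu_N/p_N$ has mean $S$ and second moment $\varphi$. A second moment is at least the squared mean, with equality only for a constant. ∎

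### A.2 Variance of the $\mathsf Q_3$-Estimator

*Proof of Theorem 3.4.* Put $w_n:=1-\mu_n/\mu$. Then $w_1=0$, $w_n\uparrow1$ and $w_{n+1}-w_n=p_n$. By (2) and (5), $|Z|\le K\mu$, so

$$|\mathsf Q_3-g^\top v|\le K\mu_{N+1}+w_NK\mu=K(\mu_{N+1}+\mu-\mu_N)\le K\mu.$$

In particular $\mathsf Q_3$ is bounded, and

$$\mathbb E[\mathsf Q_3\mid v]=\sum_n(w_{n+1}D_{n+1}-w_nD_n)=g^\top v.$$

Thus $\operatorname{Var}(\mathsf Q_3\mid v)\le K^2\mu^2$, and (3) gives the variance bound. Inequality (I3) follows because $\operatorname{Var}[\mathsf P_4v]\ge(d-1)\|g\|^2$ and $\varrho\ge\mu^2$. ∎

### A.3 Bias of Two-Point Estimators

*Proof of Proposition 3.5.* Suppose the property holds. By linearity, it extends to smooth functions whose gradients have any Lipschitz constant. Taking $f(u)=u_1$ shows that $|y_1-z_1|\,\|W\|$ is integrable.

Now take $f_j(u)=\sin\big(j(u_1-x_1)\big)/j$. The vectors $(f_j(y)-f_j(z))W$ tend to zero and are bounded in norm by $|y_1-z_1|\,\|W\|$. By dominated convergence, their means tend to zero. But $\nabla f_j(x)=e_1$ for every $j$, a contradiction. ∎

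### A.4 Variance of the Biased $\mathsf P_3$-Estimator

This subsection concerns only the literal reading of (I3), in which the estimator has mean $g/2$. Nothing else in the paper depends on it.

**Proposition A.1.** *For $d\ge2$, (I3) holds with $\mu^2$ replaced by $5\mu^2$. For $d\ge5$ and $v$ uniform on the sphere of radius $\sqrt d$, it holds as stated.*

*Proof.* Assume $\varrho<\infty$, since otherwise there is nothing to prove. For $d\ge2$,

$$dK\mu\|g\|-\tfrac{2d-3}{4}\|g\|^2\le\tfrac{d^2}{2d-3}K^2\mu^2\le2dK^2\mu^2.$$

Expanding Theorem 3.1(c) and using the lower bound in Theorem 3.1(b) gives the first claim.

For the second, put $\delta:=D_1-g^\top v$ and $b:=\mathbb E[\delta v]$. Since $\mathbb E[Z\mid v]=-\delta$, we have $\mathbb EZ^2\ge\mathbb E\delta^2$, and (3) reads

$$\operatorname{Var}[\mathsf P_4v]=(d-1)\|g\|^2+d(\mathbb EZ^2-\mathbb E\delta^2).$$

Also $\mathbb ED_1^2=\|g\|^2+2g^\top b+\mathbb E\delta^2$. Substituting in (4) and maximizing over $g$,

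$$\operatorname{Var}[\mathsf P_3v]-\operatorname{Var}[\mathsf P_4v]\le-\tfrac{d-2}{2}\|g\|^2+d\,g^\top b+d\,\mathbb E\delta^2\le d\Big(\mathbb E\delta^2+\tfrac{d}{2d-4}\|b\|^2\Big).$$

For $d\ge5$ we have $\frac d{2d-4}\le\frac{d-1}4$. Moreover, $dK^2\mu^2\le\frac18L^2d^3(\mu^2+\varrho)$ by Proposition 3.3. It therefore suffices to show that

$$\mathbb E\delta^2+\tfrac{d-1}4\|b\|^2\le K^2\mu^2.\tag{6}$$

Let $R:=\mu\sqrt d$ and

$$r(y):=\frac{f(x+Ry)-f(x)-Rg^\top y}{LR^2}.$$

Then $\nabla r$ is $1$-Lipschitz, and $r$ and $\nabla r$ vanish at the origin. Write $h$ for the restriction of $2r$ to the unit sphere. With $u:=v/\sqrt d$, we have $\delta=K\mu\,h(u)$.

The functions $c_\pm(y):=\frac12\|y\|^2\pm r(y)$ are nonnegative, so $|h|\le1$. Their gradients are $2$-Lipschitz, so

$$0\le c_\pm\big(u-\tfrac12\nabla c_\pm(u)\big)\le c_\pm(u)-\tfrac14\|\nabla c_\pm(u)\|^2.$$

That is, $\|u\pm\nabla r(u)\|^2\le2(1\pm h)$. Averaging these two inequalities with weights $(1\mp h)/2$ gives

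$$\|\nabla r(u)-hu\|^2\le1-h^2.$$

Taking the component tangent to the sphere, the spherical gradient satisfies $\|\nabla_Sh\|^2\le4(1-h^2)$.

The Poincaré inequality on the unit sphere of $\mathbb R^d$ states that $\mathbb E\|\nabla_Sh\|^2\ge(d-1)\operatorname{Var}h$ for every $C^1$ function $h$ (see Bakry, Gentil and Ledoux, 2014). Bessel's inequality for the orthonormal functions $1,v_1,\dots,v_d$ gives $\operatorname{Var}h\ge\|\mathbb E[hv]\|^2$. Hence

$$\mathbb Eh^2+\tfrac{d-1}4\|\mathbb E[hv]\|^2\le1.$$

Multiplying by $K^2\mu^2$ proves (6). ∎

## B Convergence Analysis

*Proof of Corollary 3.6.* We follow the expected-smoothness argument of Khaled and Richtárik (2023). Put $A(x):=f(x)-\underline f+\frac18Ld^2\mu^2\ge0$.

A gradient step of size $1/L$ shows that $\|\nabla f(x;\xi)\|^2\le2L\big(f(x;\xi)-\inf_yf(y;\xi)\big)$. Theorem 3.1(b) with $\varrho=\mu^2$, or Theorem 3.4, then gives

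$$\mathbb E[\|G_t\|^2\mid x_t]\le d\,\mathbb E_\xi\|\nabla f(x_t;\xi)\|^2+\tfrac14L^2d^3\mu^2\le2dL\,A(x_t).$$

By smoothness, unbiasedness and $dL^2\eta^2=1/T$,

$$\mathbb EA(x_{t+1})\le(1+1/T)\,\mathbb EA(x_t)-\eta\,\mathbb E\|\nabla f(x_t)\|^2.$$

Iterating gives $0\le eA(x_0)-\eta\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2$. Divide by $\eta T$. ∎

## C Limitations

For the biased estimator $\mathsf P_3$ in dimensions $2$, $3$ and $4$ with $g\ne0$, we prove (I3) only with the larger constant of Proposition A.1. Proposition 3.5 covers random multiples of a difference of two values, and does not address adaptive or nonlinear rules. All results assume exact function evaluations.
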